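# Switching Costs That Admit Second-Order Regret Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when online linear optimization with switching costs (SCs) admits a regret bound that depends only on the quadratic variation $Q$ of the losses. Gofer (2014) ruled out such a bound for $\|\mathbf x-\mathbf x'\|$, for deterministic learners and for adaptive adversaries, and proved one for $\|\mathbf x-\mathbf x'\|^2$. We settle the question for every cost $\phi(\|\mathbf x-\mathbf x'\|)$ with $\phi$ nondecreasing, in every norm and on every compact convex decision set.

A deterministic learner can bound its regret if and only if $\phi(s)=O(s^2)$. A randomized learner can do so if and only if $\inf_{r\ge s}\phi(r)/r=O(s)$. The second condition is strictly weaker. When it fails, an oblivious adversary forces unbounded regret. When it holds, a learner that does not know $Q$ has expected regret $O(1+\sqrt Q)$ against adaptive adversaries.

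We also find the minimax regret given bounds on the quadratic variation, the total length of the losses and the horizon. This is done for deterministic learners and for randomized learners facing an oblivious adversary, up to a factor that depends only on the dimension.

**Keywords:** Online Linear Optimization, Switching Costs, Quadratic Variation, Minimax Regret, Randomization

## 1. Introduction

In online linear optimization (OLO), a learner $A$ repeatedly selects a point $\mathbf x_t$ from a compact convex set $\mathcal K\subset\mathbb R^N$. It then observes a loss vector $\mathbf l_t$ and pays $\mathbf x_t\cdot\mathbf l_t$. Suppose that changing a decision also incurs a switching cost $\sigma$. Writing $\mathbf L_t=\sum_{\tau\le t}\mathbf l_\tau$, performance after $n$ rounds is measured by the *augmented regret*

$$\widetilde R_{A,n}=\sum_{t=1}^n\mathbf x_t\cdot\mathbf l_t-\min_{\mathbf u\in\mathcal K}\mathbf u\cdot\mathbf L_n+\sum_{t=1}^{n-1}\sigma(\mathbf x_t,\mathbf x_{t+1}).$$

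A *pure second-order* bound depends on the losses only through their quadratic variation, the sum of their squared norms. Such a bound remains useful when there are very many rounds with very small losses, as when a price process is sampled at high frequency. Without SCs, pure second-order bounds are standard. This paper asks which SCs preserve them.

### 1.1. Existing Second-Order Results

The closest work is that of Gofer (2014). Its main result, Theorem 3, states that no pure second-order bound exists when $\sigma$ is a norm or dominates one. The theorem assumes the existence of a suitable concave potential, which is verified for the simplex and for sets containing a ball around the origin. Against a randomized learner, the adversary in that theorem is adaptive. No growth rate is given.

On the positive side, Theorem 7 of the same work bounds the augmented regret of Regularized Follow the Leader (RFTL). For the cost $c\|\mathbf x-\mathbf x'\|^2$ the bound is $O(\sqrt Q+(cQ)^{1/3})$. For $c\|\mathbf x-\mathbf x'\|$ it is $O(\sqrt{Q+c\Lambda})$, where $\Lambda$ bounds the total length of the losses. Recent work still takes this infeasibility result as its reference point. Qiu et al. (2026), building on Zhang et al. (2022), prove bounds of the $\sqrt{Q+c\Lambda}$ type for unconstrained domains and moving comparators.

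These results leave open the costs between a norm and its square, and the power of randomization against an oblivious adversary.

### 1.2. Contributions in This Paper

We consider all costs $\sigma(\mathbf x,\mathbf x')=\phi(\|\mathbf x-\mathbf x'\|)$ with $\phi$ nondecreasing. Neither convexity nor continuity is assumed. Normalize the diameter of $\mathcal K$ to 1 and define

$$\psi(s)=s\cdot\inf_{s\le r\le1}\frac{\phi(r)}r,\qquad 0<s\le1 .$$

This is the cost per round of traveling at average speed $s$ by occasional moves of length at least $s$.

Our main result (Theorem 8) is a complete characterization.

- For deterministic learners, a pure second-order bound exists **if and only if $\phi(s)=O(s^2)$**.
- For randomized learners, it exists **if and only if $\psi(s)=O(s^2)$**, whether the adversary is oblivious or adaptive.

The negative half extends Gofer's theorem to oblivious adversaries, to every decision set with more than one point, and to costs as small as $\phi(r)=r^2\ln(e/r)$. The positive half shows that no further cost in this class can be added. It also shows that there are SCs for which every deterministic learner has unbounded regret, while a randomized learner has bounded expected regret against adaptive adversaries (Corollary 9). This happens although the losses are linear and the decision set is convex. The learner we construct moves a base point slowly, and corrects its expected decision by rare excursions lasting one round.

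Our second result (Theorem 10) is quantitative. For every $\phi$ and all bounds $Q$, $\Lambda$ and $T$, we give the minimax augmented regret within a factor $O(N)$. It covers deterministic learners, and randomized learners facing an oblivious adversary. For example, for $\phi(r)=r^p$ with $1\le p<2$ and fixed $Q$, the regret grows as $T^{(2-p)/(2p+2)}$. The theorem also shows that both RFTL bounds above have the optimal dependence on $Q$, $\Lambda$ and $c$, except where the trivial bound $\Lambda$ is smaller.

### 1.3. Related Work

Most work on switching bounds each loss and lets the horizon grow. With a fixed price per switch, Kalai and Vempala (2005) and Geulen et al. (2010) obtain regret $O(\sqrt T)$ against oblivious adversaries. Budgets on the number of switches are studied by Altschuler and Talwar (2018), Chen et al. (2020) and Sherman and Koren (2021). Bhaskara et al. (2021) consider the cost $\|\mathbf x-\mathbf x'\|^{1+\epsilon}$ for learners that receive hints. Under a bound on the quadratic variation, the adversary also chooses the scale of the losses and may mix arbitrarily many scales.

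We borrow several techniques. Repeating random signs in blocks is a standard device in lower bounds for limited switching (see Altschuler and Talwar, 2018). Choosing each sign by comparing the learner with a reference algorithm is the idea of Gofer (2014). The linear reference and stopping rule that we use appear in Chen et al. (2020). The exponential perturbation of Section 2 and the shift-or-reflect coupling of Appendix A adapt constructions of Kalai and Vempala (2005), and we view perturbation as smoothing, following Abernethy et al. (2014). Our learning rate in Section 4 is of the scale-free type analyzed by Orabona and Pál (2018). Negative movement terms in regret bounds are familiar from optimistic learning (Chiang et al., 2012). Postponing a move until enough loss accumulates is used by Zhang et al. (2022) and Qiu et al. (2026).

**Outline.** Section 2 fixes notation. Section 3 proves the lower bounds. Section 4 constructs the randomized learner and completes the characterization. Section 5 gives the minimax rates, and Section 6 evaluates them for power costs. Section 7 concludes. Deferred proofs are in Appendix A.

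## 2. Additional Notation and Preliminaries

Throughout, $\mathcal K$ has more than one point, and $\|\cdot\|$ is a norm with dual $\|\cdot\|_*$. By translating $\mathcal K$ and rescaling the norm, we assume that $\mathbf 0\in\mathcal K$ and that $\mathcal K$ has diameter 1. The function $\phi:[0,1]\to[0,B]$ is nondecreasing, satisfies $\phi(0)=0$, and is known to the learner. Since $\psi\le\phi\le B$, a bound $O(s^2)$ on either function near zero extends to all of $(0,1]$.

We write $Q_n=\sum_{t\le n}\|\mathbf l_t\|_*^2$. By the equivalence of norms, using the Euclidean norm here would not affect the characterization. Fix $Q\in(0,\infty)$, $\Lambda\in(0,\infty]$ and $T\in\{1,2,\dots,\infty\}$. A finite loss sequence is *valid* if its length $n$ is at most $T$, $Q_n\le Q$, and $\sum_t\|\mathbf l_t\|_*\le\Lambda$. We consider three minimax values of the expected augmented regret over valid sequences.

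- In $V_{\rm det}$, the learner is deterministic.
- In $V_{\rm ada}$, the learner is randomized, and $\mathbf l_t$ may depend on $\mathbf x_1,\dots,\mathbf x_{t-1}$.
- In $V_{\rm obl}$, the learner is randomized, and the sequence is fixed in advance.

The adversary always knows the learner's algorithm. Clearly $V_{\rm obl}\le V_{\rm ada}\le V_{\rm det}$. We write $V(Q,\Lambda,T)$ for these values, and $V(Q)$ when $\Lambda=T=\infty$.

Our rates are expressed through two functions of a number of rounds $n$ and a loss size $a>0$:

$$F_{\rm obl}(n,a)=\min\Big\{na,\ \inf_{0<r\le1}\max\Big\{\frac ar,\ \sqrt{\frac{na\,\phi(r)}r},\ a\sqrt n\Big\}\Big\},$$

$$F_{\rm det}(n,a)=\min\Big\{na,\ \inf_{0<r\le1}\max\Big\{\frac ar,\ \sqrt{\frac{na\,\phi(r)}r},\ nar\Big\}\Big\}.$$

Here $r$ stands for the length of the learner's moves. The term $nar$ is what a deterministic learner loses by lagging a distance $r$ behind its target. Since $\max\{a/r,nar\}\ge a\sqrt n$, we have $a\sqrt n\le F_{\rm obl}\le F_{\rm det}$.

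All our learners use the same potential. Let $h(\mathbf z)=\max_{\mathbf x\in\mathcal K}\mathbf z\cdot\mathbf x$, let $\boldsymbol\zeta\in\mathbb R^N$ have density proportional to $\exp(-\|\boldsymbol\zeta\|_*/3)$, and set

$$f(\mathbf z)=\mathbb E\,h(\mathbf z+\boldsymbol\zeta)-3N,\qquad \mathcal R=f^*,\qquad G_{\mathbf z}(\mathbf b)=\mathcal R(\mathbf b)+f(\mathbf z)-\mathbf z\cdot\mathbf b,$$

where $f^*$ is the convex conjugate. The next lemma is proved in the appendix.

**Lemma 1** *The function $f$ is convex and differentiable, and $\mathbf m=\nabla f$ takes values in $\mathcal K$. Moreover:*

*(i) $h-3N\le f\le h$. The domain of $\mathcal R$ is $\mathcal K$, and $0\le\mathcal R\le3N$ there.*

*(ii) If $\delta=\|\mathbf z'-\mathbf z\|_*/3\le1$, then $\mathbf m(\mathbf z')=(1-\delta)\mathbf m(\mathbf z)+\delta\mathbf p$ for some $\mathbf p\in\mathcal K$.*

*(iii) For all $\mathbf z,\mathbf g$, we have $\|\mathbf m(\mathbf z+\mathbf g)-\mathbf m(\mathbf z)\|\le\|\mathbf g\|_*/3$ and*
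$$f(\mathbf z+\mathbf g)\le f(\mathbf z)+\mathbf m(\mathbf z)\cdot\mathbf g+\min\{\|\mathbf g\|_*^2/6,\ \|\mathbf g\|_*\}.$$

*(iv) $G_{\mathbf z}$ is closed and convex, $G_{\mathbf z}(\mathbf m(\mathbf z))=0$, and $G_{\mathbf z}(\mathbf b)\ge\frac32\|\mathbf b-\mathbf m(\mathbf z)\|^2$. If $\mathbf g\in\partial G_{\mathbf z}(\mathbf b)$, then $\mathbf b=\mathbf m(\mathbf z+\mathbf g)$.*

## 3. Infeasibility of Pure Second-Order Regret Bounds

Both lower bounds use losses along a single line. Take two points of $\mathcal K$ at distance 1, and a vector $\mathbf v$ with $\|\mathbf v\|_*=1$ whose inner product with their difference is 1. Then $\{\mathbf v\cdot\mathbf x:\mathbf x\in\mathcal K\}$ is an interval of length 1. Let $u_t\in[-\frac12,\frac12]$ be $\mathbf v\cdot\mathbf x_t$ minus the midpoint of this interval, and put $\Delta_t=|u_{t+1}-u_t|$. For losses $\mathbf l_t=\ell_t\mathbf v$, monotonicity of $\phi$ gives

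$$\widetilde R_{A,n}\ge\sum_{t\le n}\ell_tu_t+\frac12\Big|\sum_{t\le n}\ell_t\Big|+\sum_{t<n}\phi(\Delta_t).\tag{1}$$

A sum of $k$ independent uniform signs has expected absolute value at least $\sqrt{k/2}$ (Szarek, 1976). Independent uniform losses $\ell_t=\pm a$ therefore force

$$\mathbb E\widetilde R_{A,n}\ge a\sqrt{n/8}.\tag{2}$$

The oblivious adversary improves on this by repeating each sign for a block of rounds. The blocks are short enough that a long move inside a block costs more than it saves.

**Lemma 2** *For all $n$ and $a$, there is a distribution on $\{-a\mathbf v,\mathbf 0,a\mathbf v\}^n$ under which every learner satisfies $\mathbb E\widetilde R_{A,n}\ge F_{\rm obl}(n,a)/100$.*

**Proof** Let $H=0.99F_{\rm obl}(n,a)$. It suffices to force regret $H/96$. If $H<8a\sqrt n$, this follows from (2). Assume therefore that $8a\sqrt n\le H<na$, and put

$$s=a/H,\qquad w=H^2/(na).\tag{3}$$

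For $r\in[s,1]$, both $a/r$ and $a\sqrt n$ are at most $H$. The definition of $F_{\rm obl}$ then implies $\phi(r)>wr$.

Let $b=\lfloor H^2/(64na^2)\rfloor$, so that $1\le b\le n$ and $ab\le w$. Thus $\phi(r)-abr\ge-abs$ for all $r\in[0,1]$. Use $k=\lfloor n/b\rfloor\ge n/(2b)$ blocks of length $b$, followed by zeros. In each block, $\ell_t=\epsilon a$ for an independent uniform sign $\epsilon$.

A block starting at $t_0$ contributes at least $\epsilon ab\,u_{t_0}-ab\sum\Delta_t$ to the first term of (1), where the sum is over the moves inside the block. The sign $\epsilon$ is independent of $u_{t_0}$. Hence

$$\mathbb E\widetilde R_{A,n}\ge\frac{ab}2\sqrt{\frac k2}-nabs\ge H\Big(\frac y4-y^2\Big),\qquad y=\frac{a\sqrt{nb}}H.$$

The choice of $b$ gives $1/\sqrt{128}\le y\le1/8$, so the right side is at least $Hy/8\ge H/96$. ■

Against a deterministic learner, the adversary keeps pushing a reference point away from the learner's decision. A learner that stays far from the reference loses in every round. A learner that stays close must cover a long distance without the benefit of long moves.

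**Lemma 3** *(i) For every deterministic learner, some sequence in $\{-a\mathbf v,\mathbf 0,a\mathbf v\}^n$ gives $\widetilde R_{A,n}\ge F_{\rm det}(n,a)/100$.*

*(ii) Suppose that $\phi(r)\ge2ar$ for all $r$. Against any randomized learner, an adaptive adversary can force $\mathbb E\widetilde R_{A,n+1}\ge F_{\rm det}(n,a)/150$, using at most $n$ nonzero losses, each equal to $\pm a\mathbf v$.*

**Proof** (i) Let $H=0.99F_{\rm det}(n,a)$. We again force regret $H/96$, and by (2) we may assume $8a\sqrt n\le H<na$. In particular, $n>64$. Define $s,w$ by (3), and let $\theta=H/(na)\in[64s,1)$. The definition of $F_{\rm det}$ gives $\phi(r)>wr$ for $r\in[s,\theta]$. By monotonicity,

$$\phi(r)\ge w(\min\{r,\theta\}-s)\qquad\text{for all }r\in[0,1].\tag{4}$$

Put $\gamma=9s\le\theta/4$ and $y_1=0$. In round $t$, let $\epsilon_t=1$ if $u_t\ge y_t$ and $\epsilon_t=-1$ otherwise. Play $\ell_t=\epsilon_ta$ and set $y_{t+1}=y_t-\epsilon_t\gamma$. Let $\tau$ be the first round with $|y_{\tau+1}|\ge1/2$, or $n$ if there is none. All later losses are zero.

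Write $e_t=|u_t-y_t|$ and $y=|y_{\tau+1}|\le3/4$. For $t\le\tau$,

$$\ell_tu_t=ae_t+a\epsilon_ty_t\ge ae_t+\frac a{2\gamma}(y_t^2-y_{t+1}^2).$$

Also, $|\sum_t\ell_t|=ay/\gamma$ and $a/\gamma=H/9$. The right side of (1) is therefore at least

$$\frac H{18}\,y(1-y)+a\sum_{t\le\tau}e_t+\sum_{t<\tau}\phi(\Delta_t).\tag{5}$$

All three terms are nonnegative. If $y\ge1/2$, the first is at least $H/96$.

Otherwise $\tau=n$. For $t<n$ we have $e_{t+1}\ge e_t+\gamma-\Delta_t$, and hence

$$\min\{e_{t+1},\theta\}\ge\min\{e_t,\theta\}+\gamma\,1_{\{e_t\le\theta/2\}}-\min\{\Delta_t,\theta\}.$$

Let $k$ count the rounds $t<n$ with $e_t\le\theta/2$. Summing gives $\sum_{t<n}\min\{\Delta_t,\theta\}\ge k\gamma-\theta$. Note that $\theta\le1/\theta=ns$ and $wns=H$. If $k\ge n/4$, then by (4) the last term of (5) is at least $w(9ks-2ns)\ge H/4$. If $k<n/4$, at least $n/2$ rounds have $ae_t>H/(2n)$, so the middle term is at least $H/4$.

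(ii) Apply the construction to the cost $\phi/2$. Halving the cost reduces $F_{\rm det}$ by a factor of at most $\sqrt2$. The case covered by (2) needs no change. In the other case, the argument above bounds the right side of (1) for an arbitrary sequence $u_t$. The adversary plays $\mathbf 0$ in round 1, and plays its response $\ell_t\mathbf v$ to $u_t$ in round $t+1$. Since

$$\ell_tu_{t+1}+\phi(\Delta_t)\ge\ell_tu_t+\phi(\Delta_t)/2,$$

the augmented regret is at least $F_{\rm det}(n,a)/(100\sqrt2)$. ■

**Corollary 4** *Let $Q>0$. If $V_{\rm obl}(Q)<\infty$, then $\psi(s)=O(s^2)$. If $V_{\rm det}(Q)<\infty$, then $\phi(s)=O(s^2)$.*

**Proof** Let $F$ be $F_{\rm obl}$ or $F_{\rm det}$, as appropriate. By Lemmas 2 and 3, there is a $C$ with $F(n,\sqrt{Q/n})<C$ for all $n$. For small $s$, choose $n$ such that $a=\sqrt{Q/n}\in[Cs,2Cs]$. Then $na=Q/a\ge C$, so the infimum in the definition of $F$ is smaller than $C$. Hence some $r\le1$ satisfies

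$$r\ge a/C\ge s,\qquad \phi(r)/r\le C^2/(na)\le2C^3s/Q.$$

This gives $\psi(s)\le2C^3s^2/Q$. In the deterministic case we also have $r\le C/(na)\le2C^2s/Q$, and so $\phi(s)\le\phi(r)\le4C^5s^2/Q^2$. ■

These lower bounds also hold for any SC that dominates $\phi(\|\mathbf x-\mathbf x'\|)$.

## 4. Pure Second-Order Regret Bounds for All Remaining SCs

We now assume that $\psi(s)\le\kappa s^2$ on $(0,1]$ for some $\kappa>0$, and construct a learner that withstands an adaptive adversary.

The idea is as follows. RFTL would play $\mathbf m(\mathbf z)$, where $\mathbf z$ is a negative multiple of the cumulative loss. Following it exactly may require moves of very expensive lengths. We instead keep a base point $\mathbf b$ that approaches $\mathbf m(\mathbf z)$ by cheap moves. An adaptive adversary knows $\mathbf b$ and could exploit its lag. We prevent this by rare excursions that make the expected decision equal to $2\mathbf m(\mathbf z)-\mathbf b$. This overcorrection adds the gap $G_{\mathbf z}(\mathbf b)$ to the potential, so that every decrease of the gap is a gain for the learner. We will show that these gains pay for both the moves and the excursions.

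The assumption on $\psi$ enters through the next lemma. It supplies a short length $r$ for moving the base point and a long length $\rho$ for excursions.

**Lemma 5** *For every $d\in(0,1]$ with $\phi(d)>0$, there are $0<r<d\le\rho\le1$ such that*
$$\phi(r)\le\kappa rd\qquad\text{and}\qquad\phi(\rho)\le4\kappa r\rho.$$

**Proof** Let $w=\psi(d)/d=\inf_{d\le r\le1}\phi(r)/r$, so that $0<\phi(d)\le w\le\kappa d$. Put $s=w/(2\kappa)\le d/2$. Since $\psi(s)/s\le w/2$, some $r\ge s$ has $\phi(r)/r<w$. By the definition of $w$ we must have $r<d$, and $\phi(r)\le\kappa rd$ follows from $w\le\kappa d$. Finally, choose $\rho\in[d,1]$ with $\phi(\rho)/\rho\le2w=4\kappa s\le4\kappa r$. ■

Write $\tilde\phi(r)=\phi(\min\{1,3r\})$. The following lemma describes one step of the learner.

**Lemma 6** *For every $\mathbf z\in\mathbb R^N$ and $\mathbf b\in\mathcal K$, there are a point $\mathbf b'\in\mathcal K$ and a random point $\mathbf x\in\mathcal K$, taking at most two values, such that $\mathbb E\mathbf x=2\mathbf m(\mathbf z)-\mathbf b'$ and*

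$$\tilde\phi(\|\mathbf b'-\mathbf b\|)+2\,\mathbb E\,\tilde\phi(\|\mathbf x-\mathbf b'\|)\le54\kappa\,\big(G_{\mathbf z}(\mathbf b)-G_{\mathbf z}(\mathbf b')\big).\tag{6}$$

*If $\phi(s)\le\kappa s^2$ for all $s$, then $\mathbf x$ can be taken to be deterministic.*

**Proof** Write $G=G_{\mathbf z}$, $\delta=\|\mathbf b-\mathbf m(\mathbf z)\|$ and $d=\min\{1,3\delta\}$. We call the choice $\mathbf x=\mathbf b'=\mathbf m(\mathbf z)$ a *full step*. It has the required mean, and it satisfies (6) whenever $\phi(d)\le54\kappa G(\mathbf b)$. By Lemma 1(iv), $G(\mathbf b)\ge\frac32\delta^2\ge d^2/6$. A full step therefore works if $\phi(d)\le\kappa d^2$, which also proves the last claim.

Suppose that $\phi(d)>\kappa d^2$, and take $r,\rho$ from Lemma 5. Let $\hat{\mathbf b}\in\mathcal K$ minimize $G$ over the closed ball of radius $r/3$ around $\mathbf b$, and put

$$\Gamma=G(\mathbf b)-G(\hat{\mathbf b})\le G(\mathbf b).$$

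We bound $\Gamma$ from below in two ways. First, $r/3<\delta$, and the ball contains $\mathbf b+\frac r{3\delta}(\mathbf m(\mathbf z)-\mathbf b)$. By convexity,

$$\Gamma\ge\frac r{3\delta}G(\mathbf b)\ge\frac{r\delta}2\ge\frac{rd}6.\tag{7}$$

Second, the interior of the ball meets the relative interior of $\mathcal K$, which is the domain of $G$. The optimality condition for convex minimization (Rockafellar, 1970, Theorem 27.4) thus gives $\mathbf g\in\partial G(\hat{\mathbf b})$ with $\mathbf g\cdot(\mathbf y-\hat{\mathbf b})\ge0$ for every $\mathbf y$ in the ball. Minimizing over $\mathbf y$ and using the subgradient inequality, we get

$$\Gamma\ge\mathbf g\cdot(\mathbf b-\hat{\mathbf b})\ge r\|\mathbf g\|_*/3.\tag{8}$$

If $\|\mathbf g\|_*>\rho/2$, a full step works, because

$$\phi(d)\le\phi(\rho)\le4\kappa r\rho\le8\kappa r\|\mathbf g\|_*\le24\kappa G(\mathbf b).$$

If $\|\mathbf g\|_*\le\rho/2$, set $\mathbf b'=\hat{\mathbf b}$. Lemma 1(iv) gives $\mathbf b'=\mathbf m(\mathbf z+\mathbf g)$. By Lemma 1(ii), there is then a $\mathbf p\in\mathcal K$ with

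$$\mathbf m(\mathbf z)=\mathbf b'+\frac{\|\mathbf g\|_*}3(\mathbf p-\mathbf b').$$

Let $\mathbf x=\mathbf b'+\frac\rho3(\mathbf p-\mathbf b')$ with probability $2\|\mathbf g\|_*/\rho$, and let $\mathbf x=\mathbf b'$ otherwise. Then $\mathbf x\in\mathcal K$ and $\mathbb E\mathbf x=2\mathbf m(\mathbf z)-\mathbf b'$. By Lemma 5, (7) and (8), the left side of (6) is at most

$$\phi(r)+\frac{4\|\mathbf g\|_*}\rho\,\phi(\rho)\le\kappa rd+16\kappa r\|\mathbf g\|_*\le54\kappa\Gamma.\qquad■$$

The learner starts with $\mathbf b_0=\mathbf m(\mathbf 0)$. In round $t$ it sets

$$\lambda_t=54\kappa+\sqrt{Q_{t-1}/N},\qquad\mathbf z_t=-\mathbf L_{t-1}/\lambda_t,$$

where $Q_0=0$ and $\mathbf L_0=\mathbf 0$. It applies Lemma 6 to $(\mathbf z_t,\mathbf b_{t-1})$, with fresh randomness, to obtain the new base point $\mathbf b_t$ and the decision $\mathbf x_t$. It needs no information about the horizon or the size of the losses.

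**Theorem 7** *If $\psi(s)\le\kappa s^2$ on $(0,1]$, then for every adaptive adversary and every $n$, this learner satisfies*
$$\mathbb E\widetilde R_{A,n}\le324N\kappa+12\,\mathbb E\sqrt{NQ_n}.$$
*If $\phi(s)\le\kappa s^2$ on $(0,1]$, the learner is deterministic.*

**Proof** Let $\mathbb E_t$ denote expectation given the history before round $t$. This history determines $\mathbf b_t$ and $\mathbf l_t$. Put

$$\bar{\mathbf x}_t=\mathbb E_t\mathbf x_t=2\mathbf m(\mathbf z_t)-\mathbf b_t,\qquad c_t=\tilde\phi(\|\mathbf b_t-\mathbf b_{t-1}\|)+2\,\mathbb E_t\tilde\phi(\|\mathbf x_t-\mathbf b_t\|).$$

The distance $\|\mathbf x_t-\mathbf x_{t-1}\|$ is at most 1, and is at most three times the largest of $\|\mathbf x_t-\mathbf b_t\|$, $\|\mathbf b_t-\mathbf b_{t-1}\|$ and $\|\mathbf b_{t-1}-\mathbf x_{t-1}\|$. Its cost is thus at most the sum of $\tilde\phi$ over these three distances. Consequently,

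$$\mathbb E\widetilde R_{A,n}\le\mathbb E\Big[\sum_{t\le n}(\bar{\mathbf x}_t\cdot\mathbf l_t+c_t)+h(-\mathbf L_n)\Big].\tag{9}$$

We bound the bracket for every loss sequence. With $\mathbf z=-\mathbf L/\lambda$, define

$$W(\lambda,\mathbf L,\mathbf b)=\lambda\big(f(\mathbf z)+G_{\mathbf z}(\mathbf b)\big)=2\lambda f(-\mathbf L/\lambda)+\mathbf L\cdot\mathbf b+\lambda\mathcal R(\mathbf b).$$

Let $W_t=W(\lambda_t,\mathbf L_t,\mathbf b_t)$, where $\lambda_0=\lambda_1$. We pass from $W_{t-1}$ to $W_t$ by changing one argument at a time.

1. Raise $\lambda_{t-1}$ to $\lambda_t$. The quantity $\lambda f(-\mathbf L/\lambda)=\max_{\mathbf x\in\mathcal K}\{-\mathbf L\cdot\mathbf x-\lambda\mathcal R(\mathbf x)\}$ is nonincreasing in $\lambda$, since $\mathcal R\ge0$. So $W$ grows by at most $3N(\lambda_t-\lambda_{t-1})$.
2. Replace $\mathbf b_{t-1}$ by $\mathbf b_t$. By (6) and $\lambda_t\ge54\kappa$, $W$ falls by at least $c_t$.
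3. Replace $\mathbf L_{t-1}$ by $\mathbf L_t$. By Lemma 1(iii), the change in $W$ is at most $-\bar{\mathbf x}_t\cdot\mathbf l_t+\varepsilon_t$, where $\varepsilon_t=\min\{\|\mathbf l_t\|_*^2/(3\lambda_t),\ 2\|\mathbf l_t\|_*\}$.

Lemma 1 also gives $W_0=\lambda_1f(\mathbf 0)\le0$ and $W_n\ge h(-\mathbf L_n)-3N\lambda_n$. Summing over $t$, the bracket in (9) is at most $6N\lambda_n+\sum_t\varepsilon_t$.

Consider a round with $\mathbf l_t\ne\mathbf 0$. Either $Q_{t-1}\ge Q_t/2$ or $\|\mathbf l_t\|_*^2\ge Q_t/2$. Using the first or the second term of the minimum, respectively,

$$\varepsilon_t\le3\sqrt N\,\frac{Q_t-Q_{t-1}}{\sqrt{Q_t}}\le6\sqrt N\big(\sqrt{Q_t}-\sqrt{Q_{t-1}}\big).$$

Thus $\sum_t\varepsilon_t\le6\sqrt{NQ_n}$. Since $6N\lambda_n\le324N\kappa+6\sqrt{NQ_n}$, the bound follows. The last claim follows from Lemma 6. ■

When $\phi(s)\le\kappa s^2$, every step is full and the learner is RFTL, whose boundedness for such costs is due to Gofer (2014). Combining Corollary 4, Theorem 7 and the inequality $V_{\rm obl}\le V_{\rm ada}$ gives our main result.

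**Theorem 8** *Let $\mathcal K$ be any compact convex set with more than one point. Let $\sigma(\mathbf x,\mathbf x')=\phi(\|\mathbf x-\mathbf x'\|)$ for any norm and any bounded nondecreasing $\phi$ with $\phi(0)=0$. For every $Q>0$,*

$$V_{\rm det}(Q)<\infty\iff\phi(s)=O(s^2),$$

$$V_{\rm obl}(Q)<\infty\iff V_{\rm ada}(Q)<\infty\iff\psi(s)=O(s^2).$$

The second condition has a simple meaning. Let $C_k$ be the infimum of the total cost of $k$ moves whose lengths sum to 1. Moves of length at least $1/(2k)$ cover at least half of the distance, so $C_k\ge k\psi(1/(2k))$. For any $r\in[1/k,1]$, one can use $\lceil1/r\rceil\le\min\{k,2/r\}$ moves of length at most $r$, so $C_k\le2k\psi(1/k)$. Since $\psi$ is nondecreasing, a randomized learner has a pure second-order bound exactly when *the decision set can be crossed in $k$ moves at total cost $O(1/k)$*.

If $\phi(r)/r$ is nondecreasing, as it is for convex $\phi$, then $\psi=\phi$ and the two conditions agree. In general they differ.

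**Corollary 9** *There is a nondecreasing $\phi$ such that $V_{\rm det}(Q)=\infty$ and $V_{\rm ada}(Q)\le324N+12\sqrt{NQ}$ for every $Q>0$.*

**Proof** Let $r_k=2^{-2^k}$ for $k\ge0$, so that $r_{k+1}=r_k^2$. Set $\phi=r_k^3$ on $(r_{k+1},r_k]$ and $\phi=1/8$ on $(1/2,1]$. For $s\in(r_{k+1},r_k]$, we have $\psi(s)\le sr_k^2\le s^2$. For $s>1/2$, we have $\psi(s)\le1/8\le s^2$. So Theorem 7 applies with $\kappa=1$. On the other hand, $\phi(2r_{k+1})/(2r_{k+1})^2=1/(4r_k)\to\infty$, so $V_{\rm det}(Q)=\infty$ by Theorem 8. ■

## 5. Minimax Rates under Mixed Constraints

When no pure second-order bound exists, a bound on the horizon or on the total length keeps the regret finite. The largest size that $n$ losses of equal norm may have in a valid sequence is

$$a_n=\min\{\sqrt{Q/n},\ \Lambda/n\}.$$

The next theorem says that the adversaries of Section 3, run with the best such size, are optimal up to a factor $O(N)$. Mixing loss sizes gains no more than this factor, however irregular $\phi$ is.

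**Theorem 10** *For $M\in\{{\rm obl},{\rm det}\}$, let $\mathcal F_M=\sup_{n\le T}F_M(n,a_n)$, where $n$ ranges over positive integers. Then*
$$\mathcal F_M/100\le V_M(Q,\Lambda,T)\le31N\,\mathcal F_M.$$
*For the Euclidean norm, $V_{\rm det}(Q,\Lambda,T)\le25\,\mathcal F_{\rm det}$ in every dimension.*

The lower bounds are Lemmas 2 and 3. For the upper bounds, we sort the losses into levels by size and assign a move length to each level. The randomized learner keeps one perturbation for each move length, and absorbs each loss in the corresponding perturbation. The deterministic learner keeps a single lag behind RFTL, and a potential function accounts for the interaction between levels. The proof is in the appendix.

If $\phi(r)/r$ is nondecreasing, the infimum in $F_{\rm obl}$ may be restricted to $r\le n^{-1/2}$, where $nar\le a\sqrt n$. Then $F_{\rm obl}=F_{\rm det}$, and Theorem 10 determines $V_{\rm ada}$ within the same factors.

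## 6. Application to Power Costs

Let $\phi(r)=cr^p$ for $r>0$, where $c>0$ and $p\ge0$. The case $p=0$ is a fixed price per switch. By Theorem 8, a pure second-order bound exists exactly when $p\ge2$. For smaller $p$ we obtain the growth rate in all three models.

**Corollary 11** *Fix $Q$, $c$ and $0\le p<2$, and let $\Lambda=\infty$. For all sufficiently large $T$, the minimax values are as follows, up to factors depending only on $N$.*

| | $V_{\rm obl}$ | $V_{\rm ada}$ and $V_{\rm det}$ |
|---|---|---|
| $0\le p\le1$ | $c^{1/2}(QT)^{1/4}$ | $c^{1/(3-p)}(QT)^{(2-p)/(6-2p)}$ |
| $1\le p<2$ | $(c\,Q^{p/2}\,T^{1-p/2})^{1/(p+1)}$ | $(c\,Q^{p/2}\,T^{1-p/2})^{1/(p+1)}$ |

**Proof** In each case $F(n,a)=\min\{na,\max\{a\sqrt n,X\}\}$ for a suitable $X$.

- For $p\le1$, the choice $r=1$ is optimal in $F_{\rm obl}$, and $X=\sqrt{cna}$.
- For $p\le1$, the last two terms in $F_{\rm det}$ cross at $r^*=(c/(na))^{1/(3-p)}$, with value $X=(c(na)^{2-p})^{1/(3-p)}$. If $r^*\le1$, the choice $r=\max\{r^*,n^{-1/2}\}$ is optimal. Otherwise $X>na$ and $F_{\rm det}=na$.
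- For $p\ge1$, the first two terms in either function cross at $r^*=(a/(cn))^{1/(p+1)}$, with value $X=(cna^p)^{1/(p+1)}$. The choice $r=\min\{r^*,n^{-1/2}\}$ is optimal.

With $a=\sqrt{Q/n}$ and $p<2$, each $X$ increases to infinity with $n$ and is $o(na)$. Theorem 10 now gives $V_{\rm obl}$ and $V_{\rm det}$. For $p\ge1$ these have the same order, and $V_{\rm ada}$ lies between them. For $p\le1$ we have $\phi(r)\ge cr$, so Lemma 3(ii) applies with $n=T-1$ once $\sqrt{Q/n}\le c/2$. ■

A normed SC thus forces growth of order $T^{1/4}$ in every model. A fixed price per switch forces $T^{1/4}$ against an oblivious adversary and $T^{1/3}$ against an adaptive one.

The same formulas apply with $T=\infty$. For $p=1$ they give $\mathcal F_M=\min\{\Lambda,\max\{\sqrt Q,\sqrt{c\Lambda}\}\}$. For $p=2$ and $\Lambda=\infty$ they give $\mathcal F_M=\max\{\sqrt Q,(cQ)^{1/3}\}$. These match the two RFTL bounds of Section 1.1, with the first capped at the trivial bound $\Lambda$.

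## 7. Conclusion

Among SCs that are nondecreasing functions of distance, we identified exactly those that admit pure second-order regret bounds. The answer depends on whether the learner may randomize, and is the same for oblivious and adaptive adversaries. We also gave minimax rates under joint bounds on the quadratic variation, the total length and the horizon.

**Future work.** For general $\phi$, we determined when $V_{\rm ada}$ is finite but not its rate. Theorem 10 also leaves a factor $O(N)$, except for deterministic learners in the Euclidean norm. We have not addressed the computational cost of the step in Lemma 6, or SCs that depend on the location of a move as well as its length.

## Appendix A. Missing Proofs

**Proof of Lemma 1:** The function $h$ is convex and 1-Lipschitz with respect to $\|\cdot\|_*$. It is differentiable almost everywhere, with gradient in $\mathcal K$. By dominated convergence, $f$ is differentiable and $\mathbf m(\mathbf z)=\mathbb E\nabla h(\mathbf z+\boldsymbol\zeta)\in\mathcal K$.

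(i) By symmetry, $\mathbb E\boldsymbol\zeta=\mathbf 0$. The variable $\|\boldsymbol\zeta\|_*$ has a Gamma distribution with shape $N$ and scale 3, so its mean is $3N$. Jensen's inequality and the Lipschitz property give $h-3N\le f\le h$. Since $h^*$ is zero on $\mathcal K$ and infinite elsewhere, taking conjugates gives the claim about $\mathcal R$.

(ii) The density of $\mathbf z'+\boldsymbol\zeta$ is at least $e^{-\delta}\ge1-\delta$ times that of $\mathbf z+\boldsymbol\zeta$. The first law is therefore a mixture of the second, with weight $1-\delta$, and another absolutely continuous law. Let $\mathbf p$ be the mean of $\nabla h$ under that law.

(iii) By (ii) and the diameter bound, $\|\mathbf m(\mathbf z+\mathbf g)-\mathbf m(\mathbf z)\|\le\min\{\|\mathbf g\|_*/3,1\}$. Integrating along the segment from $\mathbf z$ to $\mathbf z+\mathbf g$ gives the second inequality.

(iv) For every $\mathbf g$, we have $\mathcal R(\mathbf b)\ge\mathbf b\cdot(\mathbf z+\mathbf g)-f(\mathbf z+\mathbf g)$. By (iii),
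$$G_{\mathbf z}(\mathbf b)\ge\sup_{\mathbf g}\big\{\mathbf g\cdot(\mathbf b-\mathbf m(\mathbf z))-\|\mathbf g\|_*^2/6\big\}=\tfrac32\|\mathbf b-\mathbf m(\mathbf z)\|^2.$$
The remaining claims are standard facts about conjugates. The function $f^*$ is closed and convex, and the statements $\mathbf b=\nabla f(\mathbf y)$, $\mathbf y\in\partial f^*(\mathbf b)$ and $f(\mathbf y)+f^*(\mathbf b)=\mathbf y\cdot\mathbf b$ are equivalent (Rockafellar, 1970, Theorem 23.5). ■

**Proof of Theorem 10:** Only the upper bounds remain. Assume that $\mathcal F_M<\infty$ and fix any $H>\mathcal F_M$. We construct a learner with expected augmented regret at most $31NH$.

*Levels.* For integers $j\ge0$ with $2^j\le T$, put $\alpha_j=a_{2^j}$. The *level* $j_t$ of a nonzero loss $\mathbf l_t$ is the largest such $j$ with $\|\mathbf l_t\|_*\le\alpha_j$. It exists because valid losses have norm at most $\alpha_0$, and $a_n\to0$. By maximality, either $2^{j_t+1}>T$ or $\|\mathbf l_t\|_*>\alpha_{j_t+1}$. In both cases,
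$$2^{-j_t-1}\le\frac1T+\frac{\|\mathbf l_t\|_*^2}Q+\frac{\|\mathbf l_t\|_*}\Lambda,$$
where $1/\infty=0$. Also, $\alpha_j2^{j/2}\le F_M(2^j,\alpha_j)\le H$. Summing over the nonzero losses, we obtain

$$\sum_t2^{-j_t}\le6,\qquad\sum_t\|\mathbf l_t\|_*^2\le6H^2.\tag{10}$$

The learner ignores zero losses and losses whose level satisfies $2^j\alpha_j\le H$. After such a round it changes neither its decision nor its state. By (10), these rounds add at most $6H$ to the regret against any comparator. From now on we delete them and consider only the remaining rounds and levels.

*Move lengths.* For each remaining level, $2^j\alpha_j>H$, so the infimum in $F_M(2^j,\alpha_j)$ is smaller than $H$. Take an $r$ witnessing this, and round it down to $r_j\in\{1,\frac12,\frac14,\dots\}$. With $\pi_j=2H^2/(2^j\alpha_j)$, we get

$$\alpha_j\le2Hr_j,\qquad\phi(r_j)\le\pi_jr_j,\qquad\text{and, if }M={\rm det},\quad2Hr_j\le\pi_j.\tag{11}$$

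Since $na_n$ is nondecreasing, $\pi_j$ is nonincreasing. Replacing each $r_j$ by $\max_{i\ge j}r_i$ therefore preserves (11). The maximum exists because the lengths are powers of $1/2$. We may thus assume that $r_j$ is nonincreasing.

*The reference learner.* Let $\mathbf z_t=-\mathbf L_{t-1}/(4H)$ and $\mathbf y_t=\mathbf m(\mathbf z_t)$. By Lemma 1(iii),
$$\mathbf y_t\cdot\mathbf l_t\le4H\big(f(\mathbf z_t)-f(\mathbf z_{t+1})\big)+\|\mathbf l_t\|_*^2/(24H).$$
Summing, and using Lemma 1(i) and (10), gives

$$\sum_t\mathbf y_t\cdot\mathbf l_t+h(-\mathbf L_n)\le(12N+\tfrac14)H.\tag{12}$$

*The randomized learner.* For each $r\in\{1,\frac12,\frac14,\dots\}$, draw $\boldsymbol\xi^{(r)}$ independently and uniformly from the $\|\cdot\|_*$-ball of radius $r$. Let $\boldsymbol\Xi$ be the sum of their current values, so that $\|\boldsymbol\Xi\|_*\le2$. The learner plays $\mathbf x_t=\mathbf m(\mathbf z_t+\boldsymbol\Xi)$.

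After a loss of level $j$, put $r=r_j$ and $\mathbf g=\mathbf z_{t+1}-\mathbf z_t$. Then $\|\mathbf g\|_*\le\alpha_j/(4H)\le r/2$. The learner updates only $\boldsymbol\xi=\boldsymbol\xi^{(r)}$. It replaces $\boldsymbol\xi$ by $\boldsymbol\xi-\mathbf g$ if $\|\boldsymbol\xi-\mathbf g\|_*\le r$, and by $-\boldsymbol\xi$ otherwise.

Let $S=\{\boldsymbol\xi:\|\boldsymbol\xi\|_*\le r,\ \|\boldsymbol\xi-\mathbf g\|_*\le r\}$. The update translates $S$ onto $S-\mathbf g=-S$, and reflects the rest of the ball onto the complement of $-S$ in the ball. It therefore preserves the uniform distribution. For a fixed loss sequence, the perturbations remain independent, and the law of $\boldsymbol\Xi$ is the same in every round.

It follows that $\mathbb E\mathbf x_t=\nabla\bar f(\mathbf z_t)$, where $\bar f(\mathbf z)=\mathbb Ef(\mathbf z+\boldsymbol\Xi)$. This function inherits Lemma 1(iii), and $f\le\bar f\le f+2$. The derivation of (12) then bounds the expected regret without SCs by $(12N+8+\frac14)H$.

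If $\boldsymbol\xi\in S$, the decision does not change. Otherwise the argument of $\mathbf m$ changes by $\mathbf g-2\boldsymbol\xi$, which has norm at most $3r$, so the decision moves by at most $r$. The set $S$ contains the ball of radius $r-\|\mathbf g\|_*/2$ around $\mathbf g/2$. Hence a move has probability at most
$$1-\Big(1-\frac{\|\mathbf g\|_*}{2r}\Big)^N\le\frac{N\alpha_j}{8Hr_j}.$$
By (11), the expected SC of the round is at most $N\alpha_j\pi_j/(8H)=NH2^{-j}/4$. By (10), these costs total at most $\frac32NH$. Including the ignored rounds, the expected augmented regret is at most $(6+12N+8+\frac14+\frac32N)H\le31NH$.

*The deterministic learner.* Start at $\mathbf x_1=\mathbf y_1$, and let $e_t=\|\mathbf x_t-\mathbf y_t\|$. After a loss of level $j$, the reference moves by at most $\alpha_j/(12H)\le r_j/6$. The learner acts as follows.

- If $e_t\le\frac56r_j$, it stays. Then $e_{t+1}\le e_t+\alpha_j/(12H)\le r_j$.
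- Otherwise it moves a distance $r_j$ toward $\mathbf y_{t+1}$, stopping early if it arrives. Then $e_{t+1}\le e_t-\frac56r_j$.

In particular, $e_t\le\max_ir_i$ for all $t$. For $0<u\le\max_ir_i$, define
$$\pi(u)=\inf\{\pi_i:r_i\ge u\},\qquad P(e)=\int_0^e\pi(u)\,du.$$
The function $\pi$ is nondecreasing and has three properties:

- (a) $\pi(u)\le\pi_j$ for $u\le r_j$;
- (b) $\pi(u)\ge2Hu$;
- (c) $\pi(u)\ge\phi(r_j)/r_j$ for $u>r_j/2$.

Property (a) is immediate, and (b) follows from (11). For (c), suppose that $r_i\ge u>r_j/2$. Then $r_i\ge r_j$, since both are powers of $1/2$. If $i\le j$, we have $\pi_i\ge\pi_j\ge\phi(r_j)/r_j$. If $i>j$, then $r_i=r_j$, and (11) at level $i$ gives the same bound.

The loss of the learner exceeds that of the reference by at most $\alpha_je_t$. We claim that

$$\alpha_je_t+\sigma(\mathbf x_t,\mathbf x_{t+1})+6\big(P(e_{t+1})-P(e_t)\big)\le2H2^{-j}.\tag{13}$$

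If the learner stays, (11) gives $\alpha_je_t\le\alpha_j\pi_j/(2H)=H2^{-j}$. By (a), $P$ grows by at most $\pi_j\alpha_j/(12H)=H2^{-j}/6$. So (13) holds.

If the learner moves, then $P$ decreases by
$$D\ge\int_{e_t-5r_j/6}^{e_t}\pi(u)\,du.$$
The range of integration contains $(e_t-r_j/3,e_t]$, which lies above $r_j/2$. Thus (c) gives $D\ge\phi(r_j)/3$. By (b) and (11),
$$D\ge2H\cdot\tfrac56r_j\big(e_t-\tfrac5{12}r_j\big)\ge\tfrac56Hr_je_t\ge\tfrac5{12}\alpha_je_t.$$
Hence $\alpha_je_t+\phi(r_j)\le6D$, and (13) holds again.

Now sum (13), using $P(e_1)=0$, $P\ge0$ and (10). The total cost of the learner exceeds the loss of the reference by at most $12H$. With (12) and the ignored rounds, the augmented regret is at most $(6+12N+\frac14+12)H\le31NH$.

The deterministic construction used only that $\mathbf m$ takes values in $\mathcal K$, Lemma 1(iii), and the bounds on $f-h$. For the Euclidean norm we may instead take $f(\mathbf z)=\max_{\mathbf x\in\mathcal K}\{\mathbf z\cdot\mathbf x-\frac32\|\mathbf x\|_2^2\}$. Its gradient is the projection of $\mathbf z/3$ onto $\mathcal K$, so it satisfies Lemma 1(iii), and $h-\frac32\le f\le h$. The term $12N$ in (12) becomes 6, and the total is at most $25H$. Letting $H\downarrow\mathcal F_M$ completes the proof. ■
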